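# Optimal Fixed-Kernel Two-Sample Tests via the Critical Riesz Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-sample tests based on the maximum mean discrepancy (MMD) attain the minimax rate $n^{-2s/(4s+d)}$ against $s$-smooth alternatives on $\mathbb R^d$ when the kernel is retuned as the sample size grows. The known guarantees for a fixed kernel are slower by a power of $n$. We determine the best rate that a fixed kernel can achieve. It is $(\sqrt{\log n}/n)^{2s/(4s+d)}$, and the singular kernel $\|x-y\|^{-d/2}$ attains it for all $s>0$ at once. The resulting test has no tuning parameter, controls the level in finite samples, and has a standard normal null limit. The matching lower bound holds for every symmetric measurable kernel. We also show that any single kernel that adapts to $s$ pays the same logarithmic factor, even if it is chosen from the pooled sample.

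## 1 Introduction

The MMD test [10] is a standard way to decide whether two samples have the same distribution. With a fixed kernel of the usual kind it is consistent, but it misses the minimax separation rate by a polynomial factor [3, 9, 12]. Two repairs are known: shrinking the bandwidth and regularizing the spectrum. Hagrass and Sriperumbudur [11] give a recent comparison. Both make the kernel depend on the sample size and on the unknown smoothness.

We ask how much is really lost by fixing the kernel. The polynomial loss turns out to be avoidable. One explicit kernel comes within a logarithmic factor of the minimax rate over all Sobolev classes, and no kernel improves on that factor. To our knowledge, this is the first fixed kernel shown to reach the minimax exponent, and the first lower bound that covers all kernels.

### 1.1 Problem statement

Let $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$ be independent, with $n\ge2$. A *kernel* is a symmetric measurable function $k:\mathbb R^d\times\mathbb R^d\to\mathbb R$. We do not require it to be positive definite or integrable. Define

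$$h_k\big((x,y),(x',y')\big):=k(x,x')+k(y,y')-k(x,y')-k(y,x'),$$

$$T_k:=\sum_{i\ne l}h_k\big((X_i,Y_i),(X_l,Y_l)\big).$$

Then $T_k/(n(n-1))$ is the usual U-statistic for the squared MMD.

A lower bound has to allow for data-dependent thresholds. Let $\sigma_1,\dots,\sigma_n$ be fair random signs, independent of each other and of the data. Set $W_i:=(X_i,Y_i)$ if $\sigma_i=1$, and $W_i:=(Y_i,X_i)$ otherwise. The *shuffled sample* $W=(W_i)_{i\le n}$ reveals all the points but hides which member of each pair came from $P$. We have

$$T_k=\sigma^\top H_k\sigma,\qquad (H_k)_{il}:=h_k(W_i,W_l)\,\mathbb I\{i\ne l\}.$$

If $P=Q$, then $\sigma$ is independent of $W$. Let $\mathcal W$ be the $\sigma$-field generated by $W$ and an independent random seed.

**Definition 1.1.** A *quadratic test* rejects when $\sigma^\top H\sigma>t$, where $H$ is a real symmetric matrix with zero diagonal, $t\in[-\infty,\infty]$, and both are $\mathcal W$-measurable. If $H=H_k$, we call it an *MMD test with kernel $k$*.

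**Example 1.2.** The threshold $t$ can be a constant, a permutation quantile, a wild bootstrap quantile, or a Monte Carlo version of either quantile. The biased and the complete unbiased estimates of the squared MMD also give MMD tests, because they are increasing affine functions of $T_k$ with $\mathcal W$-measurable coefficients. Quadratic tests further include MMD tests whose kernel is computed from the pooled sample, for instance by the median heuristic or by unsupervised learning. They also include edge-count tests on nearest neighbor graphs and minimum spanning trees.

Write $\widehat f(\omega)=\int f(x)e^{-2\pi i\omega\cdot x}dx$. For $s,L,B>0$, let $\mathcal A(s,L,B)$ be the set of pairs of densities $(p,q)$ with

$$\big\|\tfrac{p+q}2\big\|_2\le B,\qquad \int\|\omega\|^{2s}\,|\widehat p(\omega)-\widehat q(\omega)|^2\,d\omega\le L^2 .$$

Fix $\alpha,\beta\in(0,1)$. A test $\varphi$ has *level* $\alpha$ if it rejects with probability at most $\alpha$ whenever $P=Q$. Its *separation radius* $\mathtt{sep}_n(\varphi,s)$ is the infimum of all $\rho>0$ such that $\varphi$ rejects with probability at least $1-\beta$ for every $(p,q)\in\mathcal A(s,L,B)$ with $\|p-q\|_2\ge\rho$.

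**Main problem.** Find the smallest order of $\mathtt{sep}_n$ achievable by level-$\alpha$ MMD tests whose kernel does not depend on $n$.

### 1.2 Outline of approach and contributions

With $a=d/4$ and $x\neq y$, we have

$$\|x-y\|^{-d/2}=\frac1{\Gamma(a)}\int_0^\infty u^{a}\,e^{-u\|x-y\|^2}\,\frac{du}u. \tag{1}$$

The intuition for this choice is as follows. The statistic of the Gaussian kernel $e^{-u\|x-y\|^2}$ has null standard deviation of order $nu^{-a}$. So (1) is an infinite ensemble of Gaussian tests in which every dyadic bandwidth contributes the same amount of noise. The total variance is infinite. However, a typical sample has no two points much closer than $n^{-2/d}$, so only $O(\log n)$ bandwidths are active. The noise therefore grows by a factor $\sqrt{\log n}$, while the best bandwidth keeps its signal.

**Our contributions.** Let

$$\rho_n(s):=\left(\frac{\sqrt{\log n}}{n}\right)^{2s/(4s+d)}.$$

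Theorem 3.2 shows that the kernel (1) has separation radius $O(\rho_n(s))$ for every $s$. Theorem 3.3 shows that no fixed kernel achieves $o(\rho_n(s))$, even for a single known $s$. Together they solve the main problem.

Theorem 3.4 shows that no quadratic test achieves $o(\rho_n(s))$ uniformly over an interval of values of $s$. We also prove a normal null limit (Proposition 3.5) and extend the upper bound to data on an unknown submanifold (Corollary 6.1).

For the lower bounds, we show that the power of a quadratic test at a given scale is controlled by the correlation of $H$ with one explicit matrix. The matrices of different scales are nearly orthogonal, so among $\log n$ scales some correlation is $O(1/\sqrt{\log n})$. For a fixed kernel, different scales matter at different sample sizes, and the kernel may have no moments. A truncation lemma lets us compare these sample sizes.

### 1.3 Related work

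**Fixed kernels.** Suboptimality of the MMD test was shown by Balasubramanian, Li and Yuan [3] for goodness of fit, and by Hagrass, Sriperumbudur and Li [12] for two samples. Gerber et al. [9] show it for the energy distance. The standard analysis of a Matérn kernel of Sobolev order $\ell>d/2$ gives the radius $n^{-s/(2s+2\ell)}$, which is slower even than the estimation rate $n^{-s/(2s+d)}$. These results concern kernels that are bounded near the diagonal.

**Tuned kernels.** The minimax rate $n^{-2s/(4s+d)}$ goes back to Ingster [14]; see also [1]. It is attained by MMD tests with a bandwidth depending on $n$ and $s$ [20, 22]. Regularized kernels are optimal over spectrally defined classes [12, 21]. Our upper bound follows the mean, variance and quantile scheme of [8, 22], with an additional step for the infinite variance.

**Adaptation.** For unrestricted tests in the white noise and goodness-of-fit models, adapting to $s$ replaces $n$ by $n/\sqrt{\log\log n}$ [15, 23]. Kernel tests that take a maximum over a growing grid of bandwidths achieve $(\log\log n/n)^{2s/(4s+d)}$ [20, 22]. These tests are not quadratic. Biggs, Schrab and Gretton [4] emphasize that a kernel can be learned from the pooled sample without affecting the level. Theorem 3.4 shows that no single kernel learned in this way, and no linear combination of such kernels, matches the rate of the maximum. Our use of Bessel's inequality is in the spirit of Janssen [17], who shows that a test can have substantial local power in only finitely many orthogonal directions.

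**Singular kernels.** Devroye, Györfi and Krzyżak [7] showed that the kernel $\|x-y\|^{-d}$ gives consistent regression without a bandwidth. We take from them the idea that a critical singularity can replace a smoothing parameter. In testing, the *square* of the kernel must be critical. Aslan and Zech [2] proposed two-sample statistics with singular potentials, without separation rates. Limit theorems for statistics driven by small interpoint distances are due to Jammalamadaka and Janson [16].

## 2 Background on U-statistics and random signs

For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ denote the Frobenius inner product and norm. Throughout, $\tau$ is a vector of independent fair signs.

Let $W_1,\dots,W_n$ be i.i.d., let $g$ be symmetric and square integrable, and set

$$\overline U(g):=\frac1{n(n-1)}\sum_{i\ne l}g(W_i,W_l).$$

Write $\zeta_1=\operatorname{Var}\mathbb E[g(W_1,W_2)\mid W_1]$ and $\zeta_2=\operatorname{Var}g(W_1,W_2)$. Hoeffding's variance formula [13] gives

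$$\operatorname{Var}\overline U(g)\le \frac{4\zeta_1}n+\frac{4\zeta_2}{n^2}\qquad\text{and}\qquad \operatorname{Var}\overline U(g)\le\frac{2\zeta_2}n. \tag{2}$$

We will need the Poincaré inequality under Dobrushin's condition.

**Theorem 2.1** (Wu [24]). *Let $\pi$ be a strictly positive distribution on $\{\pm1\}^D$. For $a\ne b$, let $c_{ab}$ be the largest total variation distance between the conditional laws of $\xi_a$ given two configurations that differ only at $b$, and let $c_{aa}=0$. If all row and column sums of $(c_{ab})$ are at most $\lambda<1$, then every function $F$ satisfies*

$$\operatorname{Var}_\pi F\le\frac1{1-\lambda}\sum_a\mathbb E_\pi\operatorname{Var}\big(F\mid(\xi_b)_{b\ne a}\big).$$

We will also need an anti-concentration bound, proved in Appendix A.1.

**Lemma 2.2.** *Let $H$ be symmetric with zero diagonal and $\|H\|_F=1$. Every interval $I$ of length $\ell$ satisfies $\Pr\{\tau^\top H\tau\in I\}\le\frac78+\frac\ell4$.*

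## 3 The critical Riesz kernel

**Definition 3.1.** The *critical Riesz kernel* is $k_d(x,y):=\|x-y\|^{-d/2}$ for $x\ne y$, with $k_d(x,x):=0$. The *critical test* $\varphi^\star$ rejects when $T_{k_d}$ exceeds the $(1-\alpha)$-quantile of $\tau^\top H_{k_d}\tau$ given $W$.

This is the usual wild bootstrap calibration. Translating, rotating or rescaling the data does not change the test.

**Theorem 3.2.** *The test $\varphi^\star$ has level $\alpha$. There is a constant $C$, depending only on $\alpha$ and $\beta$, such that for all $n\ge2$, $d\ge1$ and $s,L,B>0$,*

$$\mathtt{sep}_n(\varphi^\star,s)\le L^{d/(4s+d)}\left(\frac{CB\sqrt{\log n}}n\right)^{2s/(4s+d)}.$$

Thus one kernel adapts to the smoothness and the scale of the densities at every sample size. The next two theorems show that the logarithm cannot be reduced.

**Theorem 3.3** (Fixed kernels). *Let $\alpha+\beta<1/8$, and fix $d,s,L,B$. There are $c>0$ and $m_0$ with the following property. For every kernel $k$ and every $m\ge m_0$, there is a sample size $n\in[m,m^2]$ at which every level-$\alpha$ MMD test $\varphi$ with kernel $k$ satisfies*

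$$\mathtt{sep}_n(\varphi,s)\ge c\,\rho_n(s).$$

The conclusion cannot hold at every $n$, since $k$ may be tuned to one particular sample size.

**Theorem 3.4** (Adaptive quadratic tests). *Let $\alpha+\beta<1/8$, and fix $d,L,B$ and $0<s_-<s_+$. There are $c>0$ and $n_0$ such that, for $n\ge n_0$, every level-$\alpha$ quadratic test $\varphi$ satisfies*

$$\sup_{s\in[s_-,s_+]}\frac{\mathtt{sep}_n(\varphi,s)}{\rho_n(s)}\ge c.$$

Both lower bounds use only bounded densities, and they use the level constraint only at the uniform distribution on a cube.

For a fixed bounded kernel, the null limit of the MMD statistic is a weighted sum of centered chi-squared variables, with weights that depend on $P$ [10]. The critical kernel behaves differently.

**Proposition 3.5.** *If $P=Q$ has a bounded density, then $T_{k_d}/(\sqrt2\,\|H_{k_d}\|_F)$ converges in distribution to $N(0,1)$.*

The proof is in Appendix A.3.

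## 4 Proof of Theorem 3.2

We first bound the power in terms of the population MMD, and then compare the MMD with the $L_2$ distance. The first step allows any ambient dimension, which will be useful in Section 6.

### 4.1 Power with infinite variance

**Proposition 4.1.** *Let $P,Q$ be distributions on $\mathbb R^N$, and let $Z,Z'$ be independent with law $R=(P+Q)/2$. Suppose that*

$$\Pr\{\|Z-Z'\|\le r\}\le Mr^d\quad\text{for all }r>0. \tag{3}$$

*Set $\gamma^2:=\iint k_d\,d(P-Q)\,d(P-Q)$ and $V:=M(1+d\log2+2\log n)$. If*

$$\gamma^2\ge\max\Big\{\frac{32}{\beta^2},\frac{60}{\beta\sqrt\alpha}\Big\}\frac{\sqrt V}n,$$

*then $\varphi^\star$ rejects with probability at least $1-\beta$.*

*Proof.* By (3), the sample points are almost surely distinct. Split the integral (1) at the point $u_0$ defined by

$$\Lambda:=\frac{u_0^a}{\Gamma(a+1)}=4^an\sqrt M.$$

This gives $k_d=k'+k''$ off the diagonal, where $k'$ collects the values $u\le u_0$. The kernel $k'$ is positive definite, and $0\le k'\le\min(k_d,\Lambda)$ off the diagonal. Since $\Pr\{k_d(Z,Z')^2>x\}\le M/x$,

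$$\mathbb E\,k'(Z,Z')^2\le\int_0^{\Lambda^2}\min(1,M/x)\,dx=V.$$

Condition (3) also gives $\mathbb Ee^{-u\|Z-Z'\|^2}\le M\,\Gamma(2a+1)u^{-2a}$. The duplication formula implies $\Gamma(2a+1)\le4^a\Gamma(a+1)^2$, so

$$\mathbb E\,k''(Z,Z')\le\frac{M\,\Gamma(2a+1)}{\Gamma(a+1)^2\Lambda}\le\frac{\sqrt M}n\le b,\qquad b:=\frac{\sqrt V}n .$$

In this proof, $\overline U$ is computed on the pairs $(X_i,Y_i)$. Write $h'=h_{k'}$ and $h''=h_{k''}$. Because $(P+Q)\otimes(P+Q)=4R\otimes R$, we have

$$\mathbb E\,h'^2\le16V,\qquad\mathbb E|h''|\le4b.$$

Every Gaussian kernel has nonnegative squared MMD, so $0\le\mathbb Eh'\le\gamma^2$.

Next we bound the linear part of $\overline U(h')$. Let $F(x):=\int k'(x,y)\,d(P-Q)(y)$. Apply the Cauchy–Schwarz inequality, first for the form defined by $k'$ and then in $L_2(R\otimes R)$:

$$\int F^2dR=\iint k'\,d(FR)\,d(P-Q)\le\gamma\Big(\iint k'\,d(FR)\,d(FR)\Big)^{1/2}\le\gamma V^{1/4}\Big(\int F^2dR\Big)^{1/2}.$$

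Hence $\zeta_1=\operatorname{Var}(F(X_1)-F(Y_1))\le2\int F^2dR\le2\gamma^2\sqrt V$. By (2), $\operatorname{Var}\overline U(h')\le8\gamma^2b+64b^2$. Treating $h''$ in $L_1$, we obtain

$$\mathbb E\Big|\frac{T_{k_d}}{n(n-1)}-\gamma^2\Big|\le\sqrt{8\gamma^2b}+16b. \tag{4}$$

Given $W$, the variable $\tau^\top H_{k_d}\tau$ is centered with standard deviation $S:=\sqrt2\|H_{k_d}\|_F$. By Chebyshev's inequality, the threshold of $\varphi^\star$ is at most $S/\sqrt\alpha$. Bound the Frobenius norm of $H_{k''}$ by the sum of the absolute values of its entries. This gives

$$\frac{\mathbb ES}{n(n-1)}\le\sqrt{\frac{32V}{n(n-1)}}+4\sqrt2\,b\le14b. \tag{5}$$

If the test does not reject, then

$$\gamma^2\le\Big|\frac{T_{k_d}}{n(n-1)}-\gamma^2\Big|+\frac{S}{\sqrt\alpha\,n(n-1)}.$$

By (4), (5) and Markov's inequality, this has probability at most $\sqrt{8b/\gamma^2}+30b/(\sqrt\alpha\,\gamma^2)\le\beta$. ∎

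### 4.2 Completing the proof

If $P=Q$, then given $W$ the statistic has the law of $\tau^\top H_{k_d}\tau$. So the level is at most $\alpha$.

Let $(p,q)\in\mathcal A(s,L,B)$ and $g=(p+q)/2$. The inequality $2g(x)g(y)\le g(x)^2+g(y)^2$ gives (3) with $M=\mathrm{vol}_d\,B^2$, where $\mathrm{vol}_d$ is the volume of the unit ball. Since $\sup_d d\,\mathrm{vol}_d<\infty$, the quantity $V$ is at most an absolute constant times $B^2\log n$.

Put $f=p-q$. Apply Plancherel's theorem to each Gaussian in (1) and integrate over $u$. This yields

$$\gamma^2=\int\|\omega\|^{-d/2}|\widehat f(\omega)|^2d\omega .$$

By Hölder's inequality,

$$\|f\|_2^2\le\Big(\int\|\omega\|^{-d/2}|\widehat f|^2\Big)^{\frac{4s}{4s+d}}\Big(\int\|\omega\|^{2s}|\widehat f|^2\Big)^{\frac d{4s+d}}\le(\gamma^2)^{\frac{4s}{4s+d}}L^{\frac{2d}{4s+d}}. \tag{6}$$

If $\|f\|_2$ is at least the bound in the theorem, then (6) gives $\gamma^2\ge CB\sqrt{\log n}/n$. For a large enough $C=C(\alpha,\beta)$, Proposition 4.1 applies. ∎

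## 5 Proofs of Theorems 3.3 and 3.4

A dilation of $\mathbb R^d$ maps kernels to kernels and quadratic tests to quadratic tests. It changes $B$, $L$ and the separation radius by factors that are bounded above and below for $s$ in a compact interval. We may therefore assume $B=1$.

Write $\Pr_0$ and $\mathbb E_0$ for the null under which $P=Q$ is uniform on $[0,1]^d$. The first two subsections are common to both theorems.

### 5.1 The alternatives

We use random sign perturbations, as in Ingster [14], built from wavelets so that different scales are orthogonal.

Fix an integer $r$ at least as large as every $s$ under consideration. Take a compactly supported $C^r$ orthonormal wavelet [5], and shift it by an integer and dilate it by a power of two so that its support lies in $[0,1]$. Let $\psi$ be its $d$-fold tensor power, scaled so that $\|\psi\|_\infty=1$, and let $\kappa:=\|\psi\|_2^2\le1$.

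At level $j$, divide $[0,1]^d$ into $D=D_j:=2^{jd}$ dyadic *cells*, indexed by $a\in\{0,\dots,2^j-1\}^d$. Put $\psi_{j,a}(x):=\psi(2^jx-a)$. This function is supported in cell $a$, has mean zero, and has squared norm $\kappa/D$. Functions with different indices $(j,a)$ are orthogonal.

For $\varepsilon\le1/2$ and $\xi\in\{\pm1\}^D$, define on the cube

$$f_\xi:=\varepsilon\sum_a\xi_a\psi_{j,a},\qquad p_\xi:=1+f_\xi,\qquad q_\xi:=1-f_\xi .$$

Then $\|p_\xi-q_\xi\|_2=2\varepsilon\sqrt\kappa$. The supports are essentially disjoint, so the derivatives of $f_\xi$ of order $r$ have $L_2$ norm $O(\varepsilon2^{jr})$. Interpolating between the orders $0$ and $r$ by Hölder's inequality gives a constant $c_0>0$, depending only on $\psi$ and $L$, such that

$$\varepsilon\le c_02^{-js}\quad\Longrightarrow\quad(p_\xi,q_\xi)\in\mathcal A(s,L,1)\qquad(0<s\le r). \tag{7}$$

For $w=(u,v)$, set

$$\phi_{j,a}(w):=\psi_{j,a}(u)-\psi_{j,a}(v),\qquad G_j(w,w'):=\sum_a\phi_{j,a}(w)\phi_{j,a}(w').$$

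Under the null, the $\phi_{j,a}$ are orthogonal with squared norm $2\kappa/D_j$. Also, $G_j(w,w')=0$ unless $w$ and $w'$ have points in a common cell. Therefore

$$|G_j|\le4,\qquad \Pr\nolimits_0\{G_j(w,W_1)\ne0\}\le\frac4{D_j}\ \text{ for all }w,\qquad\mathbb E_0\,G_jG_{j'}=\frac{4\kappa^2}{D_j}\,\mathbb I\{j=j'\}. \tag{8}$$

Let $\mathbf G_j$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $\frac{\sqrt{D_j}}nG_j(W_i,W_l)$.

### 5.2 The power of a quadratic test

For a quadratic test, write $\widehat H:=H/\|H\|_F$, with $\widehat H:=0$ if $H=0$. Let $\Pr_1$ denote the law obtained by drawing $\xi$ uniformly and then sampling from $(p_\xi,q_\xi)$.

**Proposition 5.1.** *Fix $\eta\in(0,1)$ and $\delta>0$. Suppose that $n^\eta\le D\le n^{2-\eta}$ and $\theta:=\varepsilon^2n/\sqrt D\le\log n$. Then every quadratic test satisfies*

$$\Pr\nolimits_1\{\text{reject}\}\le\Pr\nolimits_0\{\text{reject}\}+\frac78+\frac\delta2+\Pr\nolimits_0\{\theta\langle\widehat H,\mathbf G_j\rangle>\delta\}+o(1),$$

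*where $o(1)\to0$ as $n\to\infty$, uniformly in $j$, $\varepsilon$ and the test.*

*Proof.* The assumptions imply that both $\varepsilon^2$ and $\varepsilon^2n/D$ are at most $n^{-\eta/2}\log n$. Write $W_i=(U_i,V_i)$ and $f=f_\xi$. Given $\xi$, the pairs $(W_i,\sigma_i)$ are independent with density

$$\tfrac12\big[1-f(u)f(v)+\sigma\,(f(u)-f(v))\big]. \tag{9}$$

**Step 1: the shuffled sample is uninformative.** Let $\xi'$ be an independent copy of $\xi$. Since $\int f_\xi=0$, the likelihood ratio of $W$ under $\Pr_1$ relative to $\Pr_0$ has second moment

$$\mathbb E\Big(1+\Big(\int f_\xi f_{\xi'}\Big)^2\Big)^n\le\mathbb E\exp\Big(\frac{n\varepsilon^4}{D^2}\Big(\sum_a\xi_a\xi_a'\Big)^2\Big)\le\Big(1-\frac{2\theta^2}n\Big)^{-1/2}=1+o(1).$$

So the two laws of $W$ are within $o(1)$ in total variation.

Let $\Delta$ be the largest number of sample points in one cell. Let $K$ be the number of ordered pairs $i\ne l$ such that $W_i$ and $W_l$ have points in a common cell. By the Chernoff and Markov inequalities, the event

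$$\Delta\le(1+n/D)\log^2n,\qquad K\le(n^2/D)\log n \tag{10}$$

has probability $1-o(1)$ under $\Pr_0$, and hence under $\Pr_1$.

In Steps 2–4 we work under $\Pr_1$, condition on $\mathcal W$, and assume (10). Then

$$\lambda:=2\varepsilon^2\Delta\le4n^{-\eta/2}\log^3n,$$

and we may assume $\lambda\le1/2$.

**Step 2: the posterior of $\xi$.** Form a multigraph on the cells in which edge $i$ joins the cells $a_i$ and $b_i$ containing $U_i$ and $V_i$. Loops are allowed. By (9), the posterior of $\xi$ is proportional to

$$\prod_i\big(1-f(U_i)f(V_i)\big)\ \propto\ \exp\Big(\sum_iJ_i\,\xi_{a_i}\xi_{b_i}\Big),\qquad|J_i|\le\operatorname{artanh}\varepsilon^2\le2\varepsilon^2 .$$

The coefficient $c_{ab}$ in Theorem 2.1 is at most the sum of $|J_i|$ over the edges joining $a$ and $b$. So that theorem applies with our $\lambda$.

Flipping all signs in one connected component preserves the posterior. Hence $\xi$ is centered, and $\Sigma:=\mathbb E[\xi\xi^\top\mid\mathcal W]$ vanishes between different components. Theorem 2.1, applied to linear functions, gives

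$$\Sigma\preceq(1+2\lambda)I\preceq2I. \tag{11}$$

For a symmetric matrix $A$, a second application gives

$$\operatorname{Var}(\xi^\top A\xi\mid\mathcal W)\le2\sum_a\mathbb E\Big[\Big(2\sum_{b\ne a}A_{ab}\xi_b\Big)^2\,\Big|\,\mathcal W\Big]\le16\|A\|_F^2. \tag{12}$$

**Step 3: the shift in the mean.** Put $x_i=f(U_i)$ and $y_i=f(V_i)$. Given $\xi$ and $\mathcal W$, the signs $\sigma_i$ are independent with means

$$\mu_i=\frac{x_i-y_i}{1-x_iy_i}=\frac{1-y_i^2}{1-x_i^2y_i^2}\,x_i-\frac{1-x_i^2}{1-x_i^2y_i^2}\,y_i .$$

Call the two fractions on the right $c_i$ and $c_i'$. They lie in $[1-\varepsilon^2,1]$ and do not depend on $\xi$. Thus $|\mu_i|\le2\varepsilon$, and

$$\mu=\varepsilon\Phi\xi,\qquad \Phi_{ia}:=c_i\psi_{j,a}(U_i)-c_i'\psi_{j,a}(V_i).$$

The absolute row sums of $\Phi$ are at most $2$, and its absolute column sums are at most $\Delta$. So $\varepsilon^2\|\Phi\|_{\rm op}^2\le\lambda$. Set $A:=\varepsilon^2\Phi^\top\widehat H\Phi$, so that $\mu^\top\widehat H\mu=\xi^\top A\xi$ and $\|A\|_F\le\lambda$. By (11) and (12),

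$$\mathbb E\big[\|\widehat H\mu\|^2\mid\mathcal W\big]\le2\lambda,\qquad\operatorname{Var}\big(\mu^\top\widehat H\mu\mid\mathcal W\big)\le16\lambda^2. \tag{13}$$

The conditional mean of $\mu^\top\widehat H\mu$ is $\operatorname{tr}A+\langle A,\Sigma-I\rangle$. For $i\neq l$, the entry $(\Phi\Phi^\top)_{il}$ differs from $G_j(W_i,W_l)$ by at most $8\varepsilon^2$, and only for the $K$ pairs that share a cell. Hence

$$\big|\operatorname{tr}A-\theta\langle\widehat H,\mathbf G_j\rangle\big|\le8\varepsilon^4\sqrt K\le8\varepsilon^2\theta\sqrt{\log n}=o(1).$$

It remains to bound $\langle A,\Sigma-I\rangle$. If $a$ and $b$ lie in a component with at most one edge, then $A_{ab}=0$, because $\widehat H$ has zero diagonal. So only the set $\mathcal C$ of cells in components with at least two edges contributes. Every edge in such a component shares a cell with another edge, so $|\mathcal C|\le\min(D,2K)$.

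The restriction of $\Sigma-I$ to $\mathcal C$ has trace zero and eigenvalues in $[-1,2\lambda]$. The absolute values of these eigenvalues are at most $1$ and sum to at most $4\lambda|\mathcal C|$. Its squared Frobenius norm is therefore at most $4\lambda|\mathcal C|$, and

$$|\langle A,\Sigma-I\rangle|\le2\sqrt\lambda\,\big(\lambda^2|\mathcal C|\big)^{1/2}.$$

Considering $D\le n$ and $D>n$ separately, (10) gives $\lambda^2|\mathcal C|\le32\,\theta^2\log^5n$. Since $\lambda$ is polynomially small, we conclude that

$$\mathbb E\big[\mu^\top\widehat H\mu\mid\mathcal W\big]=\theta\langle\widehat H,\mathbf G_j\rangle+o(1). \tag{14}$$

**Step 4: coupling with fair signs.** Take $\tau$ independent of $\xi$ and $\mathcal W$. Independently for each $i$, set $\sigma_i=\operatorname{sgn}\mu_i$ with probability $|\mu_i|$, and $\sigma_i=\tau_i$ otherwise. This gives $\sigma$ its correct conditional law. With $z=\sigma-\mu$,

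$$\sigma^\top\widehat H\sigma-\tau^\top\widehat H\tau=\mu^\top\widehat H\mu+2\mu^\top\widehat Hz+\sum_{i\ne l}\widehat H_{il}(z_iz_l-\tau_i\tau_l).$$

Condition also on $\xi$. The vectors $(z_i,\tau_i)$ are then independent and centered, with $\mathbb Ez_i^2\le1$ and $\mathbb Ez_i\tau_i=1-|\mu_i|$. The middle term has second moment at most $4\|\widehat H\mu\|^2$.

In the last term, different unordered pairs are uncorrelated, and $\mathbb E(z_iz_l-\tau_i\tau_l)^2\le2(|\mu_i|+|\mu_l|)\le8\varepsilon$. Its second moment is thus at most $16\varepsilon$. Together with (13) and (14), this shows that

$$\sigma^\top\widehat H\sigma=\tau^\top\widehat H\tau+\theta\langle\widehat H,\mathbf G_j\rangle+o_P(1), \tag{15}$$

uniformly as required.

**Step 5: comparing the decisions.** If $H=0$, the test makes the same decision for $\sigma$ and for $\tau$. Otherwise put $\widehat t=t/\|H\|_F$. By (15), outside an event of probability $o(1)$, rejection implies at least one of the following:

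1. $\tau^\top H\tau>t$;
2. $H\ne0$ and $\widehat t-2\delta<\tau^\top\widehat H\tau\le\widehat t$;
3. $\theta\langle\widehat H,\mathbf G_j\rangle>\delta$.

These events depend only on $\mathcal W$ and $\tau$. By Step 1, we may compute their probabilities under the null at a cost of $o(1)$. The first has probability $\Pr_0\{\text{reject}\}$. By Lemma 2.2, the second has probability at most $7/8+\delta/2$. ∎

From now on, let $\delta:=1/8-\alpha-\beta>0$. Under the assumptions of Proposition 5.1, suppose that a level-$\alpha$ quadratic test satisfies

$$\Pr\nolimits_0\{\theta\langle\widehat H,\mathbf G_j\rangle>\delta\}\le\delta/4. \tag{16}$$

Then for large $n$ its average power is below $1-\beta$, so its power is below $1-\beta$ against some $(p_\xi,q_\xi)$. If also $\varepsilon\le c_02^{-js}$, then (7) gives $\mathtt{sep}_n(\varphi,s)\ge2\varepsilon\sqrt\kappa$. It remains to find a level $j$ at which (16) holds.

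### 5.3 Completing the proof of Theorem 3.4

Let $\mathcal J$ be the set of levels $j$ such that $D_j=(n/\sqrt{\log n})^{2d/(4s_j+d)}$ for some $s_j\in[s_-,s_+]$. There are constants $c_1>0$ and $\eta\in(0,1)$ such that, for large $n$, we have $|\mathcal J|\ge c_1\log n$ and $n^\eta\le D_j\le n^{2-\eta}$ for all $j\in\mathcal J$.

At level $j$, take $\varepsilon=c_2\rho_n(s_j)=c_22^{-js_j}$, with $c_2\le c_0$ to be chosen. Then $\theta=c_2^2\sqrt{\log n}$ at every level.

Consider the Gram matrix $(\langle\mathbf G_j,\mathbf G_{j'}\rangle)_{j,j'\in\mathcal J}$ under the null. By (8), its expectation is diagonal with entries at most $4$. For $j\le j'$, (8) also shows that the function $G_jG_{j'}$ has $\zeta_1=O(D_{j'}^{-2})$ and $\zeta_2=O(D_{j'}^{-1})$. So (2) gives

$$\operatorname{Var}_0\langle\mathbf G_j,\mathbf G_{j'}\rangle=O\Big(\frac1n+\frac{D_j}{n^2}\Big)=O(n^{-\eta}).$$

The matrix has $O(\log^2n)$ entries, so its expected operator norm is at most $5$ for large $n$. Since $\|\widehat H\|_F\le1$,

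$$\sum_{j\in\mathcal J}\mathbb E_0\langle\widehat H,\mathbf G_j\rangle^2\le5 .$$

Choose the level $j$ with the smallest term. By Markov's inequality, the probability in (16) is at most

$$\frac{5\theta^2}{\delta^2|\mathcal J|}\le\frac{5c_2^4}{c_1\delta^2}.$$

This is at most $\delta/4$ for small $c_2$. Hence $\mathtt{sep}_n(\varphi,s_j)\ge2c_2\sqrt\kappa\,\rho_n(s_j)$. ∎

### 5.4 Completing the proof of Theorem 3.3

Now $s$ is fixed, so each level has its own sample size. We would like to apply Bessel's inequality to the function $h_k$. Its $L_2$ norm, however, may be infinite or may be dominated by values that a sample never sees. The next lemma removes those values.

**Lemma 5.2.** *Let $W_1,W_2,\dots$ be i.i.d., let $h$ be real-valued, symmetric and measurable, and let $\eta\in(0,1)$ and $m\ge2$. There are a number $v\ge0$, a set $\mathcal R$ of points and a symmetric set $\mathcal E$ of pairs such that:*

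1. *$\Pr\{W_1\in\mathcal R\}\le m^{-1/2}$ and $\Pr\{(W_1,W_2)\in\mathcal E\}\le m^{\eta-2}$;*
2. *the function $\widetilde h(w,w'):=h(w,w')\,\mathbb I\{w,w'\notin\mathcal R,\ (w,w')\notin\mathcal E\}$ satisfies $\mathbb E\widetilde h^2\le v^2$;*
3. *for every $n\ge m$, we have $\sum_{i\ne l\le n}h(W_i,W_l)^2\ge n^2v^2/16$ with probability at least $1-16(m^{-1/2}+m^{-\eta})$.*

The proof, in Appendix A.2, fits as much mass as possible under $h^2/v^2$, subject to caps on single entries and on rows. The removed sets are those on which a cap is reached.

Let $\nu:=2d/(4s+d)\in(0,2)$. Choose $\eta\in(0,\nu/2)$ with $\nu(1+\eta)\le2-2\eta$. For large $j$, let $n_j$ be the least integer with $(n_j/\sqrt{\log n_j})^\nu\ge D_j$.

At level $j$, use the sample size $n_j$ and the amplitude $\varepsilon=c_2\rho_{n_j}(s)\le c_22^{-js}$, where $c_2\le c_0$. Then

$$D_j=n_j^{\nu+o(1)},\qquad\theta=(1+o(1))\,c_2^2\sqrt{\log n_j},$$

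so Proposition 5.1 applies for large $j$.

Let $\mathcal J:=\{j:m\le n_j\le m^{1+\eta}\}$. For large $m$ we have $|\mathcal J|\ge c_1\log m$, with $c_1>0$ depending only on $s$ and $d$. Moreover, $D_j\le m^{2-2\eta}$ for $j\in\mathcal J$.

Apply Lemma 5.2 to $h=h_k$ under the null. By (8), the functions $\sqrt{D_j}\,G_j$ are orthogonal with norm at most $2$. Bessel's inequality gives a level $j\in\mathcal J$ with

$$\sqrt{D_j}\,\big|\mathbb E_0\,\widetilde hG_j\big|\le2v/\sqrt{|\mathcal J|}.$$

Fix this $j$, and put $n=n_j\in[m,m^2]$ and $D=D_j$. Write $H_k=\widetilde H+H'$, where $\widetilde H$ has off-diagonal entries $\widetilde h(W_i,W_l)$ and zero diagonal.

**The retained part.** We have $|\mathbb E_0\langle\widetilde H,\mathbf G_j\rangle|\le2nv/\sqrt{|\mathcal J|}$. By (8) and the Cauchy–Schwarz inequality, the function $\widetilde hG_j$ has $\zeta_1\le64v^2/D$ and $\zeta_2\le16v^2$. So (2) gives

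$$\operatorname{Var}_0\langle\widetilde H,\mathbf G_j\rangle\le n^2v^2\Big(\frac{256}n+\frac{64D}{n^2}\Big).$$

The bracket is polynomially small in $m$, while $\theta=O(\sqrt{\log m})$. By part 3 of the lemma, $\|H_k\|_F\ge nv/4$ with probability $1-o(1)$. It follows that, with probability $1-o(1)$,

$$\theta\,|\langle\widetilde H,\mathbf G_j\rangle|\le\Big(\frac{8\theta}{\sqrt{|\mathcal J|}}+\frac\delta4\Big)\|H_k\|_F .$$

This also holds when $v=0$, since then $\widetilde H=0$ almost surely.

**The removed part.** Let $\mathbf G_j'$ be the restriction of $\mathbf G_j$ to the removed entries. Then $|\langle H',\mathbf G_j\rangle|\le\|H_k\|_F\|\mathbf G_j'\|_F$. By (8) and part 1 of the lemma,

$$\mathbb E_0\|\mathbf G_j'\|_F^2\le D\Big(2m^{-1/2}\cdot\frac{64}D+16\,m^{\eta-2}\Big)\le128\,m^{-1/2}+16\,m^{-\eta}.$$

Hence $\theta\|\mathbf G_j'\|_F\le\delta/4$ with probability $1-o(1)$.

Finally, $8\theta/\sqrt{|\mathcal J|}\le16c_2^2/\sqrt{c_1}$ for large $m$. Choose $c_2$ so that this is at most $\delta/2$. Adding the two parts shows that $\theta\langle\widehat H,\mathbf G_j\rangle\le\delta$ with probability $1-o(1)$, which gives (16).

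All error terms are uniform in $k$, and the choice of $n$ does not depend on the threshold. So every level-$\alpha$ MMD test with kernel $k$ has $\mathtt{sep}_n(\varphi,s)\ge2c_2\sqrt\kappa\,\rho_n(s)$. ∎

## 6 Application to submanifolds

Let $\mathcal M\subset\mathbb R^N$ be a smooth compact submanifold without boundary, of dimension $d<N$. We run $\varphi^\star$ with the kernel $\|x-y\|^{-d/2}$, using the ambient Euclidean distance. The test depends on $\mathcal M$ only through $d$.

**Corollary 6.1.** *Let $P,Q$ have densities $p,q$ with respect to the volume measure of $\mathcal M$, with $\|(p+q)/2\|_{L_2(\mathcal M)}\le B$ and $\|p-q\|_{H^s(\mathcal M)}\le L$. There is a constant $C=C(\mathcal M,s,L,B,\alpha,\beta)$ such that $\varphi^\star$ rejects with probability at least $1-\beta$ whenever $\|p-q\|_{L_2(\mathcal M)}\ge C\rho_n(s)$.*

*Proof.* A Euclidean ball of radius $r$ meets $\mathcal M$ in volume $O(r^d)$. As in Section 4.2, condition (3) holds with $M=O(B^2)$.

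Taking Fourier transforms in $\mathbb R^N$ in (1) gives

$$\gamma^2=c_{N,d}\int\|\omega\|^{d/2-N}|\widehat P(\omega)-\widehat Q(\omega)|^2d\omega$$

with $c_{N,d}>0$. So every Schwartz function $g$ satisfies

$$\Big|\int g\,d(P-Q)\Big|\le C'\gamma\,\|g\|_{H^{N/2-d/4}(\mathbb R^N)}.$$

By the trace theorem [18], for $\ell>(N-d)/2$ restriction is a bounded surjection from $H^\ell(\mathbb R^N)$ onto $H^{\ell-(N-d)/2}(\mathcal M)$. For $\ell=N/2-d/4$, the target space is $H^{d/4}(\mathcal M)$. By density and duality, $\|p-q\|_{H^{-d/4}(\mathcal M)}\le C''\gamma$.

Hölder's inequality in the Laplace–Beltrami eigenbasis now gives (6) up to a constant, and Proposition 4.1 applies. ∎

The integer $d$ may be replaced by any estimate computed from the pooled sample. The level is unaffected, and the power drops by at most the probability that the estimate is wrong.

## 7 Discussion

The optimal separation rate for a fixed kernel is the minimax rate with $n$ replaced by $n/\sqrt{\log n}$, and the kernel $\|x-y\|^{-d/2}$ attains it. Knowing the smoothness does not improve this rate if the kernel is fixed. Knowing the sample size and the pooled sample does not improve it if the smoothness is unknown. In particular, the better logarithmic factor of the aggregated tests in [20, 22] requires a decision rule that is not quadratic.

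Our lower bounds assume $\alpha+\beta<1/8$. This includes $\alpha=\beta=0.05$, but we have not determined the largest admissible range. The bounds also do not cover kernels trained on the labels of a held-out part of the data, because such tests are not quadratic in the sense of Definition 1.1.

## References

1. E. Arias-Castro, B. Pelletier and V. Saligrama. Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *J. Nonparametr. Stat.* 30, 2018.
2. B. Aslan and G. Zech. New test for the multivariate two-sample problem based on the concept of minimum energy. *J. Stat. Comput. Simul.* 75, 2005.
3. K. Balasubramanian, T. Li and M. Yuan. On the optimality of kernel-embedding based goodness-of-fit tests. *JMLR* 22, 2021.
4. F. Biggs, A. Schrab and A. Gretton. MMD-FUSE: learning and combining kernels for two-sample testing without data splitting. *NeurIPS*, 2023.
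5. I. Daubechies. *Ten Lectures on Wavelets*. SIAM, 1992.
6. P. de Jong. A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* 75, 1987.
7. L. Devroye, L. Györfi and A. Krzyżak. The Hilbert kernel regression estimate. *J. Multivariate Anal.* 65, 1998.
8. M. Fromont, B. Laurent and P. Reynaud-Bouret. The two-sample problem for Poisson processes: adaptive tests with a nonasymptotic wild bootstrap approach. *Ann. Statist.* 41, 2013.
9. P. R. Gerber, T. Jiang, Y. Polyanskiy and R. Sun. Density estimation using the perceptron. arXiv:2312.17701.
10. A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf and A. Smola. A kernel two-sample test. *JMLR* 13, 2012.
11. O. Hagrass and B. K. Sriperumbudur. Regularization vs. convolution in kernel-based hypothesis testing. arXiv:2611.06778.
12. O. Hagrass, B. K. Sriperumbudur and B. Li. Spectral regularized kernel two-sample tests. *Ann. Statist.* 52, 2024.
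13. W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 1948.
14. Yu. I. Ingster. Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.* 31, 1987.
15. Yu. I. Ingster. Adaptive chi-square tests. *J. Math. Sci.* 99, 2000.
16. S. R. Jammalamadaka and S. Janson. Limit theorems for a triangular scheme of U-statistics with applications to inter-point distances. *Ann. Probab.* 14, 1986.
17. A. Janssen. Global power functions of goodness of fit tests. *Ann. Statist.* 28, 2000.
18. A. Jonsson and H. Wallin. *Function Spaces on Subsets of $\mathbb R^n$*. Harwood, 1984.
19. R. Latała and K. Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. *Studia Math.* 109, 1994.
20. T. Li and M. Yuan. On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. *JMLR* 25, 2024.
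21. T. Li and M. Yuan. Minimax optimality of the moderated MMD and empirical moderated MMD based two-sample test. arXiv:2612.09468.
22. A. Schrab, I. Kim, M. Albert, B. Laurent, B. Guedj and A. Gretton. MMD aggregated two-sample test. *JMLR* 24, 2023.
23. V. Spokoiny. Adaptive hypothesis testing using wavelets. *Ann. Statist.* 24, 1996.
24. L. Wu. Poincaré and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. *Ann. Probab.* 34, 2006.

## Appendix

### A.1 Proof of Lemma 2.2

We may assume $\ell\le1$. Averaging over a uniformly random set of indices shows that some set $S$ has $\sum_{i\in S,\,l\notin S}H_{il}^2\ge1/4$. Let

$$Z:=2\sum_{i\in S,\,l\notin S}H_{il}\tau_i\tau_l,\qquad z:=(\mathbb EZ^2)^{1/2}\ge1 .$$

Flipping all signs in $S$ preserves the law of $\tau$ and changes $\tau^\top H\tau$ by $-2Z$. If $|Z|>\ell/2$, the values before and after the flip cannot both lie in $I$. Thus

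$$2\Pr\{\tau^\top H\tau\in I\}\le2-\Pr\{|Z|>\ell/2\}.$$

The sharp Khinchin–Kahane inequality [19] states that, in any normed space,

$$\mathbb E\Big\|\sum_i\tau_ix_i\Big\|\ge2^{-1/2}\Big(\mathbb E\Big\|\sum_i\tau_ix_i\Big\|^2\Big)^{1/2}.$$

Apply it to the signs in $S$, and then, in Euclidean space, to the remaining signs. This gives $\mathbb E|Z|\ge z/2$.

By the Cauchy–Schwarz inequality, $\mathbb E|Z|\le\ell/2+z\Pr\{|Z|>\ell/2\}^{1/2}$. Therefore

$$\Pr\{|Z|>\ell/2\}\ge(1-\ell)^2/4\ge1/4-\ell/2,$$

and the lemma follows. ∎

### A.2 Proof of Lemma 5.2

Let $b:=m^{2-\eta}$. Put $g_v:=\min(h^2/v^2,b)$ for $v>0$, and $g_0:=b\,\mathbb I\{h\ne0\}$. For a symmetric function $g$, write $\overline g(w):=\mathbb Eg(w,W_2)$.

Let $\mathcal F_v$ be the set of symmetric functions $g$ with $0\le g\le g_v$ and $\overline g\le\sqrt m$ almost everywhere. This set is closed, bounded and convex in $L_2$, and hence weakly compact. So the maximum

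$$\Psi(v):=\max_{g\in\mathcal F_v}\mathbb Eg$$

is attained.

The function $\Psi$ is nonincreasing. By dominated convergence, $\Psi(v)\le\mathbb Eg_v\to0$ as $v\to\infty$. Also $\Psi(v)\to\Psi(0)$ as $v\downarrow0$, because for $g\in\mathcal F_0$ the functions $\min(g,g_v)\in\mathcal F_v$ increase to $g$.

If $\Psi(0)\le1$, take $v=0$. Otherwise, take $v>0$ with $\Psi(v)\le1<\Psi(v/2)$.

**Parts 1 and 2.** Let $g$ attain $\Psi(v)$, and set $\mathcal R:=\{\overline g\ge\sqrt m\}$. Since $\mathbb Eg\le1$, we have $\Pr\{W_1\in\mathcal R\}\le m^{-1/2}$.

We claim that $g=g_v$ almost everywhere on $\mathcal R^c\times\mathcal R^c$. If not, then for some $x>0$ we have $g<g_v$ on a subset of positive measure of $\{\overline g\le\sqrt m-x\}^2$. Adding $\min(x,g_v-g)$ on this square keeps $g$ in $\mathcal F_v$ and increases its mean. This contradicts maximality.

Let $\mathcal E$ be the part of $\mathcal R^c\times\mathcal R^c$ on which $g_v=b$. By the claim, its probability is at most $\mathbb Eg/b\le m^{\eta-2}$. On the rest of $\mathcal R^c\times\mathcal R^c$ we have $h^2=v^2g$ almost everywhere. Hence $\mathbb E\widetilde h^2\le v^2$.

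**Part 3.** There is nothing to prove if $v=0$. Otherwise, let $g'$ attain $\Psi(v/2)$. Then $h^2\ge v^2g'/4$ and $\mathbb Eg'>1$.

The function $g'$ has $\zeta_1\le\sqrt m\,\mathbb Eg'$ and $\zeta_2\le b\,\mathbb Eg'$. By (2) and Chebyshev's inequality, for $n\ge m$,

$$\Pr\{\overline U(g')<\tfrac12\mathbb Eg'\}\le16(m^{-1/2}+m^{-\eta}).$$

Outside this event, $\sum_{i\ne l}h(W_i,W_l)^2\ge n(n-1)v^2/8\ge n^2v^2/16$. ∎

### A.3 Proof of Proposition 3.5

We use de Jong's central limit theorem [6] in the following form. If $H_n$ are symmetric matrices with zero diagonal and $\|H_n\|_{\rm op}/\|H_n\|_F\to0$, then $\tau^\top H_n\tau/(\sqrt2\|H_n\|_F)$ converges in distribution to $N(0,1)$.

Under the null, $\sigma$ is independent of $H:=H_{k_d}$. So it suffices to show that $\|H\|_{\rm op}/\|H\|_F\to0$ in probability.

Let $Z_1,\dots,Z_{2n}$ be the sample points, which are i.i.d. The density is bounded, so there is an $M$ with $\Pr\{k_d(x,Z_1)>y\}\le M/y^2$ for all $x$ and all $y>0$. In particular, $\mathbb Ek_d(x,Z_1)\le2\sqrt M$.

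**The operator norm.** Bounding it by the largest absolute row sum gives

$$\|H\|_{\rm op}\le2\max_i\sum_{l\ne i}k_d(Z_i,Z_l).$$

Write $k_d=\min(k_d,n)+(k_d-n)_+$. The sum of the second part over all pairs has expectation at most $4n^2\cdot M/n=O(n)$.

Given $Z_i$, the terms $\min(k_d(Z_i,Z_l),n)$ are independent. They have mean $O(1)$, second moment $O(\log n)$ and fourth moment $O(n^2)$. Their sum thus has mean $O(n)$ and fourth central moment $O(n^3)$. By Markov's inequality and a union bound, the probability that some sum exceeds its conditional mean by $yn$ is $O(y^{-4})$. Hence $\|H\|_{\rm op}=O_P(n)$.

**The Frobenius norm.** Choose a unit cube of positive probability. For large $y$, divide it into $O(y^2)$ subcubes of diameter less than $y^{-2/d}$. The Cauchy–Schwarz inequality then gives $\Pr\{k_d(X_1,X_2)>y\}\ge c/y^2$.

Given $X_1$ and $X_2$, Markov's inequality shows that $k_d(X_1,Y_2)+k_d(Y_1,X_2)\le8\sqrt M$ with probability at least $1/2$. So $\Pr\{h_{k_d}>y\}\ge c'/y^2$ for large $y$. It follows that $g:=\min(h_{k_d}^2,n)$ has $\mathbb Eg\ge c''\log n$ for large $n$.

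By the second bound in (2), $\operatorname{Var}\overline U(g)\le2\mathbb Eg$. Therefore $\overline U(g)/\mathbb Eg\to1$ in probability. With probability tending to one,

$$\|H\|_F^2\ge n(n-1)\,\overline U(g)\ge\tfrac14c''n^2\log n .$$

Combining the two estimates gives $\|H\|_{\rm op}/\|H\|_F=O_P(1/\sqrt{\log n})$. ∎
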